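\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[2]{\medskip\noindent\underline{\textit{Step #1}}: #2.\par\smallskip}

\title{On the Limits of the Markovian Existence Theorem for a Bang-Bang
Nonzero-sum Stochastic Differential Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
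In the game of Hamad\`ene and Mu, two players steer the drift of a real Brownian
motion and receive terminal payoffs. We let these payoffs depend also on an
uncontrolled factor, which is a possibly degenerate Brownian motion on a torus with
uniform initial law. A Markovian Nash equilibrium point then exists for all smooth
bounded payoffs if and only if the noise of the factor spans a rational subspace,
although equilibria with arbitrarily short memory always exist. For the original
one-dimensional game, we construct computable smooth payoffs for which the
approximating scheme of Hamad\`ene and Mu diverges and no Markovian equilibrium has
computable value functions.
\end{abstract}

\section{Introduction}

We study a nonzero-sum stochastic differential game (NZSDG) in which two players
$\pi_1$ and $\pi_2$ push the same Brownian particle. They choose adapted controls
$u$ and $v$ with values in $U=[0,1]$ and $V=[-1,1]$, and the position of the
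particle is a weak solution of
\begin{equation}\label{intro}
dX_t=(u_t+v_t)\,dt+dB^{u,v}_t\quad\text{for }t\le T,\qquad X_0=x_0 .
\end{equation}
Player $\pi_i$ maximizes $J_i(u,v)=\E^{u,v}[g_i(X_T)]$. A pair $(u^*,v^*)$ is a Nash
equilibrium point (NEP) if
\begin{equation}\label{nep}
J_1(u^*,v^*)\ge J_1(u,v^*)\quad\text{and}\quad J_2(u^*,v^*)\ge J_2(u^*,v)
\quad\text{for all }u,v .
\end{equation}

Hamad\`ene and Mu \cite{HM} proved that a NEP exists for all Borel payoffs of
polynomial growth, even if a drift of linear growth is added to \eqref{intro}. Their
equilibrium is \emph{Markovian}, in the sense that its conditional payoffs have the
form $\eta^i(t,X_t)$. The value functions $\eta^i$ are obtained from a smoothing
scheme by passing to a subsequence. They also indicate an extension to
multidimensional diffusions whose diffusion matrix is Lipschitz, bounded and has a
bounded inverse.

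Other existence results for such games have the same features. On the PDE side,
Mannucci \cite{Ma} and Hamad\`ene and Mannucci \cite{HMa} solve uniformly parabolic
systems by compactness. On the side of backward stochastic differential equations
(BSDEs), Hamad\`ene, Lepeltier and Peng \cite{HLP} obtain compactness from a
domination condition on the transition laws. That condition underlies the later
works \cite{HM,MW,DFH}, up to the recent infinite-horizon theory of \cite{HSW}. In
the zero-sum version of the game none of this is needed. The generator is then
Lipschitz, so Picard iteration converges at an explicit rate to a Markovian
solution, however degenerate the noise \cite{EPQ}.

We show that the nonzero-sum theorem cannot be improved in either of these
directions.

\medskip
(i) Let the payoffs depend also on a public factor $\Theta_t=\Theta_0+\Sigma B'_t$
in a torus. Here $B'$ is a Brownian motion which the players cannot influence, and
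$\Theta_0$ is uniform. Markovian NEPs exist for all smooth bounded payoffs exactly
when the range of $\Sigma$ is a rational subspace (Theorem \ref{th:dich}). It follows
that invertibility cannot be dropped from the multidimensional statement of
\cite{HM}, even for smooth data and a deterministic starting point (Corollary
\ref{cor}).

\smallskip
(ii) In the game \eqref{intro} itself, there are computable, smooth and compactly
supported payoffs for which the scheme of \cite{HM} does not converge, and for which
no Markovian NEP has computable value functions (Theorem \ref{th:1d}). Thus no
algorithm approximates the value functions of a Markovian NEP of this game with a
guaranteed, arbitrarily small error.

\medskip
The difficulty is that the Hamiltonians are fixed. They depend neither on time nor
on the state, and there is no running payoff, so everything must be encoded in $g_1$
and $g_2$. We build these functions from small bumps, called cells, which belong
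alternately to the two players. Seen from a distance and shortly before $T$, a cell
acts like a point mass. The sign of this mass dictates its owner's control near a
much larger cell of the opponent, and that control fixes the sign of the mass of the
larger cell. Cells can thus be wired into infinite circuits which every Markovian
equilibrium has to evaluate. In (i) the result would be a parity of infinitely many
digits, which cannot be measurable.

The works closest to (i) concern discrete games. Measurability obstructions of this
kind were found by Simon \cite{Si} for Bayesian games and by Levy \cite{Le} for
discounted stochastic games with deterministic transitions. Hellman and Levy
\cite{HL} obtain measurable equilibria when the orbits are countable and their
equivalence relation is smooth. We borrow the parity obstruction from this
literature, in which the stage games can be designed freely. Our use of two
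thresholds plays the role of the \textsc{purify} gate of \cite{DFHM}. The passage
from circuits to noncomputability in (ii) follows the examples of Aberth \cite{Ab}
and of Pour-El and Richards \cite{PR} for ordinary differential equations. The
existence part of (i) is a standard fixed point argument in the spirit of \cite{BG}.
What is new here is the realization of circuits by smooth terminal payoffs in the
fixed game \eqref{intro}, and their embedding along an arbitrary irrational subspace.

Subsections \ref{s:pb} and \ref{s:bb} describe the game and the equations for its
feedbacks. The results are collected in Subsection \ref{s:main} and proved in
Subsection \ref{s:proofs}. Section \ref{s:gen} treats deterministic starting points
and discusses the scope of the examples.

\section{Bang-bang NZSDG and circuits in the terminal payoffs}

\subsection{Statement of the problem}\label{s:pb}

Fix $T>0$, $x_0\in\R$ and an $N\times m$ matrix $\Sigma$ of rank $m$. Put $D=m+1$ and
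$\T^N=\R^N/\Z^N$. The subspace $L=\Sigma\R^m$ is \emph{rational} if it is spanned by
vectors of $\Z^N$, and \emph{irrational} otherwise.

Let $(B,B')$ be a Brownian motion in $\R\times\R^m$ and let $\Theta_0$ be an
independent uniform point of $\T^N$. They generate a completed filtration $(\cF_t)$.
The state is
\[
X_t=x_0+B_t,\qquad \Theta_t=\Theta_0+\Sigma B'_t\in\T^N .
\]
Admissible controls $u,v$ are progressively measurable, with values in $U$ and $V$.
Writing $b=u+v$, we set
\[
\frac{d\bP^{u,v}}{d\bP}=\exp\Big(\int_0^Tb_t\,dB_t-\frac12\int_0^Tb_t^2\,dt\Big),
\qquad J_i(u,v)=\E^{u,v}[g_i(X_T,\Theta_T)] .
\]
The payoffs $g_1,g_2$ are always bounded and Borel, and NEPs are defined by
\eqref{nep}. For $N=m=0$ this is the game of \cite{HM} with no additional drift.

The conditional payoff $Y^i_t=\E^{u,v}[g_i(X_T,\Theta_T)|\cF_t]$ is the first
component of the unique square integrable solution of
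\begin{equation}\label{bsde}
-dY^i_t=b_tZ^i_t\,dt-Z^i_t\,dB_t-\tilde Z^i_t\,dB'_t,\qquad Y^i_T=g_i(X_T,\Theta_T).
\end{equation}
A NEP is \emph{Markovian} if $Y^i_t=\eta^i(t,X_t,\Theta_t)$, $dt\otimes d\bP$-a.e.,
for some Borel functions $\eta^1,\eta^2$, called its value functions. This is the
property provided by \cite[Theorem 2.5]{HM}. A \emph{feedback} is a Borel map
$(0,T]\times\R\times\T^N\to U\times V$, evaluated at $(T-t,X_t,\Theta_t)$. Every NEP
given by a feedback is Markovian.

\subsection{Bang-bang feedbacks}\label{s:bb}

From now on $s=T-t$ is the remaining time, $y=(x,z)\in\R\times\R^m=\R^D$ and
$\partial=\partial/\partial x$. Let $\gamma_s$ be the centred Gaussian density on
$\R^D$ with covariance $sI$. A \emph{drift} is a Borel map
$b:(0,T]\times\R^D\to[-2,2]$. For a bounded Borel function $g$ on $\R^D$, consider
\begin{equation}\label{mild}
w(s,\cdot)=\partial\gamma_s*g+\int_0^s\partial\gamma_{s-r}*(bw)(r,\cdot)\,dr .
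\end{equation}
As $\|\partial\gamma_s\|_1\le s^{-1/2}$, Picard iteration gives a unique solution
$w=w_b[g]$ such that $\sqrt s\,w$ is bounded. It is linear in $g$, and
\begin{equation}\label{sup}
|w_b[g](s,y)|\le C\|g\|_\infty s^{-1/2},\qquad
|w_b[g](s,y)-\partial\gamma_s*g(y)|\le C\|g\|_\infty ,
\end{equation}
uniformly in $b$. The function
$\eta_b[g]=\gamma_s*g+\int_0^s\gamma_{s-r}*(bw)(r,\cdot)\,dr$ is continuous for $s>0$,
and $\partial\eta_b[g]=w_b[g]$.

A Borel map $(u,v):(0,T]\times\R^D\to U\times V$ \emph{solves the bang-bang system}
with data $(g_1,g_2)$ if $w^i=w_{u+v}[g_i]$ satisfy
\begin{equation}\label{S}
uw^1=(w^1)^+\quad\text{and}\quad vw^2=|w^2|\qquad\text{a.e.}
\end{equation}
In other words, the control of $\pi_i$ equals $1$ where $w^i>0$ and $1-i$ where
$w^i<0$. For a function $g$ on $\R\times\T^N$ and $\theta\in\T^N$, the \emph{lift} of
$g$ is $g^\theta(x,z)=g(x,\theta+\Sigma z)$. Feedbacks are lifted in the same way.

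When $N=m=0$, the scheme of \cite{HM} replaces the generators $bZ^1$ and $bZ^2$ in
\eqref{bsde} by
\begin{equation}\label{scheme}
\Phi_\nu((Z^1)^+)+\Phi_\nu(Z^1)\,\bar v^\nu(Z^2)\quad\text{and}\quad
\Phi_\nu(|Z^2|)+\Phi_\nu(Z^2)\,\bar u^\nu(Z^1),\qquad\nu=1,2,\dots
\end{equation}
Here $\Phi_\nu$ is the projection on $[-\nu,\nu]$, and $\bar u^\nu(p)$, $\bar v^\nu(p)$
are the projections of $1+\nu p$ on $U$ and of $\nu p$ on $V$. These generators are
Lipschitz. Hence $Y^i_t=\eta^{i,\nu}(t,X_t)$ and $Z^i_t$ is a Borel function of
$(t,X_t)$, and $\eta^{i,\nu}$ is continuous if the payoffs are Lipschitz \cite{EPQ}.

\subsection{Main results}\label{s:main}

We first relate the game to the system \eqref{S}.

\begin{proposition}\label{p:link}
{\rm(i)} An admissible pair is a NEP if and only if $uZ^1=(Z^1)^+$ and $vZ^2=|Z^2|$,
$dt\otimes d\bP$-a.e.

{\rm(ii)} Let $(u^\theta,v^\theta):(0,T]\times\R^D\to U\times V$, $\theta\in\T^N$, be a
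jointly Borel family, and let $b^\theta=u^\theta+v^\theta$. For the controls
$(u^{\Theta_0},v^{\Theta_0})(T-t,X_t,B'_t)$ one has
\[
(Y^i_t,Z^i_t)=\big(\eta_{b^\theta}[g_i^\theta],\,w_{b^\theta}[g_i^\theta]\big)
(T-t,X_t,B'_t)\big|_{\theta=\Theta_0}.
\]
They form a NEP if and only if, for a.e.\ $\theta$, the pair $(u^\theta,v^\theta)$
solves \eqref{S} with data $(g_1^\theta,g_2^\theta)$.

{\rm(iii)} Every Markovian NEP has the same conditional payoffs as some NEP given by
a feedback.
\end{proposition}

\begin{proposition}\label{p:ex}
Let $g_1,g_2$ be bounded and Borel. For every $\varepsilon>0$ there is a NEP whose
controls at time $t$ depend only on $t$ and on the path of $(X,\Theta)$ over
$[(t-\varepsilon)^+,t]$. If $L$ is rational, there is a NEP given by a feedback.
\end{proposition}

Our main construction shows that the memory cannot be removed in any other case. We
write $C_b^\infty$ for the smooth functions which are bounded together with each of
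their derivatives.

\begin{theorem}\label{th:no}
If $L$ is irrational, there are $g_1,g_2\in C_b^\infty(\R\times\T^N)$ such that, for
every $x_0$, the game has no Markovian NEP.
\end{theorem}

Together with Proposition \ref{p:ex}, this gives the following characterization.

\begin{theorem}\label{th:dich}
The following are equivalent:
{\rm(a)} $L$ is rational;
{\rm(b)} a NEP given by a feedback exists for all bounded Borel payoffs;
{\rm(c)} a Markovian NEP exists for all payoffs in $C_b^\infty$.
\end{theorem}

The last result concerns the game without a factor. There, by Proposition
\ref{p:link}, the value functions of a Markovian NEP have versions which are
continuous for $t<T$, and we use these versions. A continuous function is called
\emph{computable} if an algorithm evaluates it at rational points to any prescribed
accuracy.

\begin{theorem}\label{th:1d}
Let $N=m=0$ and $T=1$. There are $g_1,g_2\in C_c^\infty(\R)$, computable together
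with all their derivatives, such that:

{\rm(i)} for some $i$ and some $(t,x)$, the sequence $(\eta^{i,\nu}(t,x))_{\nu\ge1}$
does not converge;

{\rm(ii)} no Markovian NEP has both of its value functions computable.
\end{theorem}

\subsection{Proofs}\label{s:proofs}

\subsubsection{Pre-results}

Let $\phi$ be the probability density on $\R^D$ proportional to
$\exp(-1/(1-|y|^2))1_{\{|y|<1\}}$. Put $c_\phi=\int\phi(0,z)\,dz$, which means
$\phi(0)$ if $m=0$, and
\[
\psi=\Delta\phi/c_\phi,\qquad W(s,\cdot)=\partial\gamma_s*\psi .
\]
Since $\|W(s,\cdot)\|_1\le C\min(1,s^{-3/2})$, the function $W$ is integrable on
$(0,\infty)\times\R^D$. We denote its norm by $\|W\|_1$. It is odd in $x$, and
$\int_{x>0}W(s,y)\,dy=-\frac{2}{c_\phi}\frac{d}{ds}\int(\gamma_s*\phi)(0,z)\,dz$.
Therefore
\begin{equation}\label{W}
\iint W=0,\qquad \iint_{x>0}W=2 .
\end{equation}
For $\ell>0$ put $\phi_\ell=\ell^{-D}\phi(\cdot/\ell)$,
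$\psi_\ell=\ell^{-D-1}\psi(\cdot/\ell)$ and
\[
W_\ell(s,y)=\partial\gamma_s*\psi_\ell(y)=\ell^{-D-2}W(s/\ell^2,y/\ell).
\]
Note that $\|W_\ell\|_1=\|W\|_1$.

In the next two lemmas $b$ is any drift and $s\le s_0$. The small constant $s_0$ and
the constants $C$ depend only on $D$ and $T$. Define $R=\sum_{k\ge0}R_k$, where
$R_0(s,y;r,y')=\partial\gamma_{s-r}(y-y')$ and
\[
R_{k+1}(s,y;r,y')=\int_r^s\!\!\int R_0(s,y;t,y'')\,b(t,y'')\,R_k(t,y'';r,y')\,dy''dt .
\]
The Picard series for \eqref{mild} can be written in two ways:
\begin{equation}\label{rep}
\begin{aligned}
w_b[g](s,y)&=\int R(s,y;0,y')g(y')\,dy'\\
&=\partial\gamma_s*g(y)+\int_0^s\!\!\int R(s,y;r,y')\,b(r,y')\,
(\partial\gamma_r*g)(y')\,dy'dr .
\end{aligned}
\end{equation}
We need parametrix bounds which keep the exact Gaussian exponent.

\begin{lemma}\label{l:ker}
With $\tau=s-r$ and $\rho=|y-y'|+\sqrt\tau$, one has
\begin{equation}\label{ker}
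|R|\le C\frac{\rho}{\tau}e^{C\rho^2}\gamma_\tau(y-y'),\qquad
|R-R_0|\le C\frac{\rho^2}{\tau}e^{C\rho^2}\gamma_\tau(y-y').
\end{equation}
If $|g|\le1$ and $g$ vanishes on the ball with centre $y$ and radius $\varrho\le1$,
then
\begin{equation}\label{tail}
|w_b[g](s,y)|\le Cs^{-D-1}e^{-\varrho^2/2s}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda=(y-y')/\tau$. For $0<t\le\tau$ and $\zeta\in\R^D$,
\begin{align*}
|\partial\gamma_t(\zeta)|
&\le\Big(|\lambda|+\frac{|\zeta-\lambda t|}{t}\Big)\gamma_t(\zeta-\lambda t)\,
e^{-\lambda\cdot\zeta+|\lambda|^2t/2}\\
&\le\frac{C\rho}{\sqrt{\tau t}}\,\gamma_{2t}(\zeta-\lambda t)\,
e^{-\lambda\cdot\zeta+|\lambda|^2t/2}.
\end{align*}
Apply this to the $k+1$ factors of $R_k$. The exponentials multiply to
$e^{-|y-y'|^2/2\tau}$, the Gaussians convolve to
$\gamma_{2\tau}(0)\le\gamma_\tau(0)$, and the time integral is a Dirichlet integral.
We obtain
\[
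|R_k|\le\frac{(C\rho)^{k+1}}{\tau\,\Gamma((k+1)/2)}\,\gamma_\tau(y-y').
\]
Summation over $k\ge0$ and over $k\ge1$ gives \eqref{ker}. For $|y-y'|\ge\varrho$ and
$s_0$ small, \eqref{ker} yields
$|R(s,y;0,y')|\le Cs^{-D-1}e^{-\varrho^2/2s}e^{-|y-y'|^2}$, and \eqref{tail} follows
from \eqref{rep}.
\end{proof}

The function $\psi_\ell$ has integral zero. The next lemma says that, seen from a
distance, it nevertheless acts like a point mass which is created by the drift.

\begin{lemma}\label{l:far}
Let $\sqrt s\le|y|\le1$ and $\ell\le s^{10}$. Put
$I=\int_0^\ell\!\int b\,W_\ell\,dy'dr$. Then
\[
\big|w_b[\phi_\ell](s,y)-\partial\gamma_s(y)\big|
+\big|w_b[\psi_\ell](s,y)-I\,\partial\gamma_s(y)\big|
\le C\frac{|y|^2}{s}\gamma_s(y).
\]
\end{lemma}

\begin{proof}
Errors of order $\gamma_s(y)$ are acceptable, since $|y|^2\ge s$. Consider first the
region $0\le r\le\ell$, $|y'|\le\ell^{1/3}$. There $|y'|\le s^3$, so
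\[
\gamma_{s-r}(y-y')=(1+O(s^2))\gamma_s(y),\qquad
R_0=\partial\gamma_s(y)+O(s)\gamma_s(y),\qquad \rho\le3|y| .
\]
By \eqref{ker}, $|R-\partial\gamma_s(y)|\le C|y|^2s^{-1}\gamma_s(y)$ in this region.
The first line of \eqref{rep} now gives the estimate for $\phi_\ell$.

For $\psi_\ell$ we use the second line of \eqref{rep}. In the region above we may
replace $R$ by $\partial\gamma_s(y)$, because $\|W_\ell\|_1=\|W\|_1$. In the region
$r\le\ell$, $|y'|>\ell^{1/3}$, the Gaussian tail bound gives
\[
\iint|W_\ell|\le C\ell\,\|\partial\psi_\ell\|_1\,e^{-\ell^{-1/3}/16}
\le Ce^{-s^{-3}/32}.
\]
There $|R|+|\partial\gamma_s(y)|\le Cs^{-D-1}$, while $\gamma_s(y)\ge e^{-1/2s}$. So
the same replacement is allowed, and the two regions together produce
$I\,\partial\gamma_s(y)$.

It remains to bound the part $r\ge\ell$ and the term $W_\ell(s,y)$. Let
$\omega=1+C_1s\le2$, with $C_1$ a large constant. For $t\le s$ we have
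$\gamma_t(\zeta)\le Ce^{-C_1s|\zeta|^2/4t}\gamma_{\omega t}(\zeta)$ and
$|\zeta|^2\le s|\zeta|^2/t$. By \eqref{ker} and the identity
$W_\ell(r,\cdot)=\ell c_\phi^{-1}(\partial\Delta\gamma_r)*\phi_\ell$, it follows that
\[
|R|\le C(s\tau)^{-1/2}\gamma_{\omega\tau}(y-y'),\qquad
|W_\ell(r,\cdot)|\le C\ell(sr)^{-3/2}\gamma_{\omega r}*\phi_\ell .
\]
Moreover $\gamma_{\omega s}*\phi_\ell(y)\le C\gamma_s(y)$, since $|y|\le1$. The two
remaining terms are thus at most
\[
C\ell\Big(s^{-2}\int_\ell^s\frac{dr}{(s-r)^{1/2}r^{3/2}}+s^{-3}\Big)\gamma_s(y)
\le C\big(\ell^{1/2}s^{-5/2}+\ell s^{-3}\big)\gamma_s(y)\le C\gamma_s(y).\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition \ref{p:link}}

(i) Let $u'$ be another control of $\pi_1$. Writing \eqref{bsde} under $\bP^{u',v}$,
whose density is square integrable, we get
\[
J_1(u',v)-J_1(u,v)=\E^{u',v}\int_0^T(u'_t-u_t)Z^1_t\,dt .
\]
If $uZ^1=(Z^1)^+$ a.e., this is nonpositive for every $u'$. Otherwise it is positive
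for $u'=1_{\{Z^1>0\}}$. The argument for $\pi_2$ is the same.

(ii) Condition on $\Theta_0=\theta$. Write $g=g_i^\theta$, $b=b^\theta$, $w=w_b[g]$ and
$\mathbf X=(X,B')$. Then
\[
\eta_b[g](T-t,\mathbf X_t)
=\E\Big[g(\mathbf X_T)+\int_t^T(bw)(T-r,\mathbf X_r)\,dr\,\Big|\,\cF_t\Big].
\]
For bounded Borel $\varphi$, the $dB$-integrand of the martingale
$\E[\varphi(\mathbf X_r)|\cF_t]$ is $\partial\gamma_{r-t}*\varphi(\mathbf X_t)$ for
$t<r$. By the stochastic Fubini theorem and \eqref{mild}, the $dB$-integrand of the
process above is $w(T-t,\mathbf X_t)$. So this process solves \eqref{bsde}, and
uniqueness gives the formula. Only the boundedness of $b$ was used. The last claim
follows from (i), since the law of $\mathbf X_t$ is equivalent to Lebesgue measure
for $t>0$.

(iii) By \eqref{bsde}, the processes $Z^i$ and $-bZ^i$ are the limits in
$L^1(dt\otimes d\bP)$, as $\varepsilon\downarrow0$, of
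\[
\varepsilon^{-1}\E[(Y^i_{t+\varepsilon}-Y^i_t)(X_{t+\varepsilon}-X_t)|\cF_t]
\quad\text{and}\quad\varepsilon^{-1}\E[Y^i_{t+\varepsilon}-Y^i_t|\cF_t],
\]
extended by $0$ for $t>T-\varepsilon$. For a Markovian NEP these are functions of
$(t,X_t,\Theta_t)$, hence so are $Z^i$ and $bZ^i$. Let $\hat u,\hat v$ be the
conditional expectations of $u,v$ given $(t,X_t,\Theta_t)$ under
$T^{-1}dt\otimes d\bP$. They define a feedback, and
\[
(\hat u+\hat v)Z^i=bZ^i,\qquad\hat uZ^1=(Z^1)^+,\qquad\hat vZ^2=|Z^2| .
\]
So the solution of \eqref{bsde} is unchanged, and (i) applies.\qed

\subsubsection{Proof of Proposition \ref{p:ex}}

Let $G$ be a discrete subgroup of $\R^m$ such that all lifts $g_i^\theta$ are
$G$-periodic in $z$. Let $\mathcal K$ be the set of $G$-periodic elements of
$L^\infty((0,T)\times\R^D;U\times V)$. It is convex, and it is compact and metrizable
in the weak-$*$ topology.

If $b_n\to b$ weakly-$*$, then $w_{b_n}[g]\to w_b[g]$ pointwise. Indeed,
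$\int_0^s\partial\gamma_{s-r}*((b_n-b)w_b[g])\,dr\to0$ pointwise. By \eqref{sup} and
Fatou's lemma, $\bar w=\limsup_n|w_{b_n}[g]-w_b[g]|$ satisfies
$\bar w\le Cs^{-1/2}$ and $\bar w\le2\int_0^s|\partial\gamma_{s-r}|*\bar w\,dr$.
Iteration gives $\bar w=0$.

For $\mathbf c=(u,v)$ and $\mathbf c'=(u',v')$ in $\mathcal K$, let
$w^i=w_{u+v}[g_i^\theta]$ and
\[
\Psi(\theta,\mathbf c,\mathbf c')
=\iint\big[(w^1)^+-u'w^1+|w^2|-v'w^2\big]e^{-|y|^2}dy\,ds\ \ge0 .
\]
This function is Borel in $\theta$, continuous in $(\mathbf c,\mathbf c')$ and affine
in $\mathbf c'$. The correspondence $\mathbf c\mapsto\{\mathbf c':\Psi=0\}$ has a
closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem it
has a fixed point, so $\min_{\mathbf c}\Psi(\theta,\mathbf c,\mathbf c)=0$. The
measurable maximum theorem provides a minimizer which is Borel in $\theta$ (see
\cite[17.55 and 18.19]{AB} for these two theorems). Taking upper limits of averages
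over shrinking balls, we get a jointly Borel family $(u^\theta,v^\theta)$ of
$G$-periodic solutions of \eqref{S}.

Suppose that $L$ is rational. Its image in $\T^N$ is a subtorus isomorphic to
$\R^m/G$, where $G=\Sigma^{-1}\Z^N$, and it has a complementary subtorus $\T'$. Put
$(u,v)(s,x,\theta+\Sigma z)=(u^\theta,v^\theta)(s,x,z)$ for $\theta\in\T'$. Every lift
of this feedback solves \eqref{S}, so it gives a NEP.

For general $L$, take $G=\{0\}$ and divide $[0,T]$ into intervals of length at most
$\varepsilon$. On the last interval $[t',T]$ use the controls
$(u^{\Theta_{t'}},v^{\Theta_{t'}})(T-t,X_t,B'_t-B'_{t'})$. The increment
$B'_t-B'_{t'}$ is determined by the path of $\Theta$ on $[t',t]$. The conditional
payoffs at time $t'$ are bounded Borel functions of $(X_{t'},\Theta_{t'})$. Use them
as terminal payoffs on the preceding interval, and continue. The resulting controls
satisfy Proposition \ref{p:link}(i).\qed

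\subsubsection{Cells and circuits}

We use the scales and amplitudes
\[
\ell_n=2^{-21^n},\qquad A_{n+1}=e^{-1/\ell_n},
\]
so that $\ell_{n+1}=\ell_n^{21}$. Level $n$ belongs to the player $\pi_i$ with
$i\equiv n\pmod2$, and $j=3-i$ is the index of the opponent. Let numbers $d_n>0$ and
vectors $e_n\in\R^m$ with $|e_n|\le1$ be given. A \emph{cell} of level $n$ with
centre $p\in\R^D$ is the translate by $p$ of
\begin{equation}\label{cell}
A_n\Big[\iota\,\psi_{\ell_n}+\mu\,\phi_{\ell_n}
-\tfrac12\phi_{\ell_n}\big(\cdot-(0,\ell_{n-1}^{3/2}e_{n-1})\big)
-\phi_{\ell_n}\big(\cdot+(2d_{n-1},0)\big)\Big].
\end{equation}
There are two kinds of cells:
\begin{itemize}
\item a \emph{regular} cell has a sign $\iota=\pm1$, and $\mu=j\iota-\frac i2\|W\|_1$;
\item a \emph{seed} has $\iota=0$ and $\mu=\pm1$.
\end{itemize}
The support of a cell lies within distance $2\ell_{n-1}^{3/2}$ of two points, its
centre $p$ and its \emph{mirror point} $p-(2d_{n-1},0)$. Given a drift $b$, the
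\emph{state} of the cell is
\[
S=\mu+\iota\int_0^{\ell_n}\!\!\int b(r,p+y)\,W_{\ell_n}(r,y)\,dy\,dr .
\]
States are bounded by a constant. The cell is \emph{decided} if $|S|\ge3/4$.

A \emph{circuit} is a family of cells of levels $n\ge n_0$, with weights in $(0,1]$,
in which the centres of level $n$ are more than $2\ell_n$ apart. Its payoff $g_i$ is
the weighted sum of the cells of $\pi_i$. Level $n$ contributes at most
$CA_n\ell_n^{-D-1}$ at any point. Hence, for $n_0$ large, the absolute values of all
the cells sum to at most $1$, and those of level at least $n+2$ sum to at most
$\exp(-\ell_n^{-3})$.

Let $\cC$ be a regular cell of level $n$ and $\cC'$ a cell of level $n+1$, both of
weight $1$, with centres $p$ and $p'$. We say that $\cC'$ \emph{drives} $\cC$ if:
\begin{description}
\item[(D0)] $p'-p=(d_n,h)$, where either $h=0$, or $h=|h|e_n$ and
$\ell_n^{1/4}\le|h|\le d_n$;
\item[(D1)] apart from $\cC$, all cells of $\pi_i$ of level at most $n$ vanish on
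$\{|y-p|\le\ell_n^{1/4}\}$;
\item[(D2)] apart from $\cC'$, all cells of $\pi_j$ of level at most $n+1$ vanish on
$\{|y-p|^2\le|p'-p|^2+\ell_n^{1/2}\}$.
\end{description}
The \emph{threshold} of this link is $\vartheta=1/2$ if $h=0$, and $\vartheta=0$
otherwise.

Finally, fix a finite union $Q$ of closed cubes with rational vertices, contained in
the open set $\{W\ne0\}\subset(0,\infty)\times\R^D$, such that
$\iint_{Q^c}|W|\le1/20$. Since $W$ is odd in $x$, the set $Q$ does not meet
$\{x=0\}$. The \emph{window} of $\cC$ is the set of points
$(\ell_n^2\bar s,\,p+\ell_n\bar y)$ with $(\bar s,\bar y)\in Q$. We write
$\bar y=(\bar x,\bar z)$.

\begin{lemma}\label{l:gate}
There are $d_*\in(0,1/4)$ and $n_*$, depending only on $D$ and $T$, with the
following property. Consider a circuit with $n_0\ge n_*$ in which $\cC'$ drives
$\cC$, and suppose that $\ell_n^{1/4}\le d_n\le d_*$. Let $b$ be any drift, let $S'$
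be the state of $\cC'$, and let $\iota$ be the sign of $\cC$.

{\rm(a)} On the window of $\cC$, the function $w_b[g_i]$ has the sign of
$\iota W(\bar s,\bar y)$, and $|w_b[g_i]|\le1$.

{\rm(b)} On this window $|w_b[g_j]|\le e^{-1/\ell_n}$. If $|S'-\vartheta|\ge1/4$, then
$|w_b[g_j]|\ge\exp(-\ell_n^{-3})$ there, and $w_b[g_j]$ is positive for $\bar x<0$ and
has the sign of $S'-\vartheta$ for $\bar x>0$.

{\rm(c)} Suppose that $|S'-\vartheta|\ge1/4$ and that $b=u+v$ for a solution $(u,v)$
of \eqref{S}. Then $\cC$ is decided, and its state has the sign of
$\iota(S'-\vartheta)$.
\end{lemma}

\begin{proof}
Take $p=0$ and write $\ell=\ell_n$, $d=d_n$. On the window, $s$ is comparable to
$\ell^2$, $|x|$ is comparable to $\ell$, and $|y|=O(\ell)$. Below, $c>0$ is a
constant, and $o(\cdot)$ refers to $n\to\infty$, uniformly in all other data.

(a) By \eqref{sup},
\[
w_b[\cC]=A_n\ell^{-D-2}\big(\iota W(\bar s,\bar y)+O(\ell)\big),
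\]
and $|W|$ is bounded below on $Q$. By (D1) and \eqref{tail}, the other cells of
$\pi_i$ of level at most $n$ contribute $O(\exp(-c\ell^{-3/2}))$. By \eqref{sup}, the
higher levels contribute $O(\ell^{-1}\exp(-\ell^{-3}))$. Both terms are $o(A_n)$,
since $A_n=\exp(-\ell^{-1/21})$.

(b) Put $H=A_{n+1}\frac ds\gamma_s(y-p')$, so that $H\ge\exp(-C\ell^{-2})$. The bumps
which form $\cC'$ are centred at $(d,h)$, $(d,h+\ell^{3/2}e_n)$ and $(-d,h)$. Their
distances to $y$ lie in $[d/2,2d]\subset[\sqrt s,1]$, and $\ell_{n+1}\le s^{10}$. So
Lemma \ref{l:far} applies to each of them.

The first two terms of $\cC'$ contribute $H(S'+O(d)+o(1))$. The third contributes
$-\frac12H(1+O(d)+o(1))$ times
\[
\frac{\gamma_s(y-p'-(0,\ell^{3/2}e_n))}{\gamma_s(y-p')}
=\exp\Big(-\frac{\ell^{3/2}|h|}{s}+o(1)\Big)=2\vartheta+o(1),
\]
where we used (D0). The fourth contributes $He^{-2dx/s}(1+O(d)+o(1))$.

By (D2), the other cells of $\pi_j$ of level at most $n+1$ vanish on the ball around
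$y$ of squared radius $|y-p'|^2+\ell^{1/2}/2$. By \eqref{tail} they contribute
$O(\exp(-c\ell^{-3/2}))\gamma_s(y-p')$. This is $o(H)$, because
$A_{n+1}=e^{-1/\ell}$. The higher levels contribute $o(H)$ by \eqref{sup}. Altogether,
\begin{equation}\label{field}
\frac{w_b[g_j]}{H}=S'-\vartheta+O(d)+o(1)+e^{-2dx/s}\big(1+O(d)+o(1)\big).
\end{equation}
Choose $d_*$ so that both terms $O(d)$ are at most $1/8$ in modulus. Since
$d|x|/s\ge c\ell^{-3/4}$, the last term of \eqref{field} tends to $+\infty$ for $x<0$
and to $0$ for $x>0$. This gives the signs and the lower bound. The upper bound holds
because $H$ and $He^{-2dx/s}$ are both at most
$CA_{n+1}s^{-D-1}e^{-d^2/8s}=o(A_{n+1})$.

(c) By (a), (b) and \eqref{S}, a.e.\ on the window the drift equals
\[
b^*(\bar s,\bar y)=\big(1-i\,1_{\{\iota W<0\}}\big)
+\big(1-j\,1_{\{\bar x>0\}}1_{\{S'<\vartheta\}}\big).
\]
This formula defines $b^*$ on all of $(0,\infty)\times\R^D$, with $|b^*|\le2$. By
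\eqref{W},
\[
\mu+\iota\iint b^*W=\mu+\tfrac i2\|W\|_1-2j\iota\,1_{\{S'<\vartheta\}}
=j\iota\,\sgn(S'-\vartheta).
\]
The state of $\cC$ differs from this number by at most $4\iint_{Q^c}|W|\le1/5$.
\end{proof}

For solutions of \eqref{S}, the lemma has two consequences.
\begin{description}
\item[(R1)] If $\cC'$ is decided, then every cell $\cC$ driven by it is decided, and
$\sgn S=\iota\,\sgn S'$.
\item[(R2)] If $\cC'$ drives two cells with different thresholds, then at least one
of them is decided, whatever the value of $S'$.
\end{description}
Indeed, if $|S'|\ge3/4$, then $S'-\vartheta$ has the sign of $S'$ and modulus at least
$1/4$. Also, $\max(|S'|,|S'-1/2|)\ge1/4$ for every $S'$.

\subsubsection{Proof of Theorem \ref{th:no}}

We first construct a forest on a transversal to $L$, and then realize it as a circuit.
The rule (R2) will force almost every vertex to be decided. The rule (R1) will then
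impose relations which no measurable function satisfies.

\step{1}{A forest on a transversal}

Let $L^\perp$ be the orthogonal complement of $L$ in $\R^N$, with Lebesgue measure
$|\cdot|$. The map $(z,\xi)\mapsto\xi+\Sigma z$ identifies $\T^N$ with the quotient of
$\R^m\times L^\perp$ by the lattice
\[
\Lambda=\{(a,a^*)\in\R^m\times L^\perp:\ a^*+\Sigma a\in\Z^N\}.
\]
The group $\Lambda^*$ of second components is not discrete. Otherwise it would have
rank at most $N-m$, so $L\cap\Z^N$ would have rank $m$ and $L$ would be rational.

Fix $\kappa>0$ such that $0$ is the only element of $\Lambda$ with $|a|\le6\kappa$ and
$|a^*|\le6\kappa$. List the elements with $0<|a^*|\le2\kappa$ as $(a_k,a_k^*)$,
$k\ge0$, in nondecreasing order of $|a_k|$. Then $|a_k|>6\kappa$, and the $a_k^*$
accumulate at $0$.

Let $F_0\subset L^\perp$ be the closed ball of radius $\kappa$ around $0$. Given $F_k$
and $\xi\in F_k$, let $q(\xi)$ be the largest integer $q\ge0$ such that
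$\xi,\xi-a_k^*,\dots,\xi-qa_k^*$ all lie in $F_k$. Set
\[
M_k=\{\xi\in F_k:q(\xi)\text{ is odd}\},\qquad F_{k+1}=F_k\setminus M_k,\qquad
f_k(\xi)=\xi-1_{M_k}(\xi)\,a_k^* .
\]
These sets are Borel, $f_k$ maps $F_k$ onto $F_{k+1}$, and no two points of $F_{k+1}$
differ by $a_k^*$. So no two points of $\bigcap_kF_k$ differ by any of the $a_k^*$.
By Steinhaus' theorem, the differences of a set of positive measure fill a
neighbourhood of $0$. Therefore
\begin{equation}\label{small}
|F_k|\to0 .
\end{equation}
Moreover, an element of $\Lambda$ with $a^*\in M_k-F_{k+1}$ appears in our list with
index at least $k$, so it satisfies $|a|\ge|a_k|$.

Let $f^k=f_{k-1}\circ\dots\circ f_0$, with $f^0$ the identity, and put
$\alpha_k(\xi)=1_{M_k}(f^k(\xi))$. Then
\begin{equation}\label{digits}
f^k(\xi)=\xi-\sum_{k'<k}\alpha_{k'}(\xi)\,a^*_{k'} .
\end{equation}
By Lusin's theorem there is a compact set $K\subset F_0$ with $|K|>0$ on which all the
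$\alpha_k$ are continuous. The sets
\[
K_k=f^k(K),\qquad K_k^1=K_k\cap M_k,\qquad K_k^0=K_k\setminus M_k
\]
are then compact. For $\alpha=0,1$ choose a smooth function
$\chi_k^\alpha:L^\perp\to[0,1]$, equal to $1$ on $K_k^\alpha$ and supported in the
ball of radius $2\kappa$. We take the supports so close to $K_k^\alpha$ that
\begin{equation}\label{clear}
(a,a^*)\in\Lambda,\quad a^*\in\supp\chi_k^1-\supp\chi_k^0
\quad\Longrightarrow\quad|a|\ge|a_k| .
\end{equation}
This is possible because only finitely many lattice points have $|a|<|a_k|$ and
$|a^*|\le4\kappa$.

\step{2}{The payoffs}

Let $\delta=\min(\kappa,d_*/2)$, and let $n_0$ be large in terms of $\delta$, $D$ and
$T$. Put
\[
d_n=\delta(1+1/n),\qquad x_{n_0}=0,\qquad x_{n+1}=x_n+d_n,\qquad e_{n_0-1}=0 .
\]
We divide the levels into stages $n_k\le n<n_{k+1}$. Given $n_k$, choose an integer
$n_k'\ge n_k$ which exceeds the $C^{k+1}$ norms of $\chi_{k+1}^0$ and $\chi_{k+1}^1$.
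Let $n_{k+1}$ be the least integer with $\sum_{n_k'\le n<n_{k+1}}\delta/n\ge|a_k|$.
This sum is at most $2|a_k|$. Setting $e_n=a_k/|a_k|$ throughout stage $k$, we can
therefore write $a_k=\sum_{n_k\le n<n_{k+1}}h_n$ with $h_n=|h_n|e_n$, where
\[
h_n=0\quad\text{for }n<n_k',\qquad
\frac{\delta}{2n}\le|h_n|\le\frac\delta n\quad\text{for }n\ge n_k' .
\]
For $n$ in stage $k$, let $z_n=\sum_{n_k\le n'<n}h_{n'}$ and $\rho_n=|a_k-z_n|$. Note
that $\rho_n\ge\delta/2n$.

Let $\beta=(\beta_k)_{k\ge0}$ be a sequence of signs, to be chosen in Step 5. Let
$\cC_n^0$ and $\cC_n^1$ be regular cells of level $n$ centred at $0$. We give
$\cC^1_{n_k}$ the sign $\beta_k$, and all the others the sign $+1$. For $n$ in stage
$k$ define
\[
g^{(n)}(x,\xi+\Sigma z)=\sum_{\alpha=0,1}\ \sum_{(a,a^*)\in\Lambda}
\chi_k^\alpha(\xi-a^*)\ \cC_n^\alpha(x-x_n,\ z-a-\alpha z_n).
\]
The sum is locally finite and $\Lambda$-periodic, so $g^{(n)}$ is a smooth function on
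$\R\times\T^N$. For $k\ge q\ge1$ its $C^q$ norm is at most
$C_q\,nA_n\ell_n^{-D-1-q}$, which is summable in $n$. Hence the functions
\[
g_i=\sum_{n\ge n_0,\ n\equiv i\ (\mathrm{mod}\ 2)}g^{(n)},\qquad i=1,2,
\]
belong to $C_b^\infty$. For $\xi\in L^\perp$, the lifts $g_1^\xi,g_2^\xi$ are weighted
sums of cells. We discard the cells of weight zero, and we call a cell \emph{resting}
if $\alpha=0$ and \emph{moving} if $\alpha=1$.

\step{3}{The links}

Fix a lift and a level $n$ in stage $k$. Two resting centres, or two moving centres,
are more than $6\kappa$ apart, by the choice of $\kappa$. The vector from a moving
centre to a resting centre is $(0,a-z_n)$, with $(a,a^*)$ as in \eqref{clear}. If
$(a,a^*)\ne(a_k,a_k^*)$, then $|a-a_k|>6\kappa$, and so
\[
|a-z_n|\ge\max(\rho_n,\,6\kappa-\rho_n)\ge3\kappa .
\]
We have proved the following.
\begin{itemize}
\item[$(*)$] Two centres of level $n$ are at least $3\kappa$ apart, unless one is
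moving and the other is a resting centre obtained from it by adding $(0,\rho_ne_n)$.
If $n=n_k$, all of them are at least $3\kappa$ apart.
\end{itemize}
In particular, each lift is a circuit.

Let $\xi\in K_k^\alpha$. The lift at $\xi$ contains a cell of weight $1$ centred at
$(x_n,\alpha z_n)$ for each $n$ in stage $k$. It also contains a cell of weight $1$
centred at $(x_{n_{k+1}},\alpha a_k)$, because
$\xi-\alpha a_k^*=f_k(\xi)\in K_{k+1}$. We claim that each cell of this strand drives
the preceding one. Let $p,p'$ be consecutive centres, of levels $n$ and $n+1$.
Condition (D0) holds with $h=\alpha h_n$. For (D1) and (D2) we examine the other
cells level by level.

\emph{Level $n+1$.} The centre and the mirror point of such a cell have first
coordinates $x_n+d_n$ and $x_n-d_n$. By $(*)$, their $z$-coordinate differs from that
of $p$ either by at least $2\kappa$, or by exactly $|h|+\rho_{n+1}$. So their squared
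distance to $p$ is at least $|p'-p|^2+\delta^2/(16n^2)$.

\emph{Level $n$.} By $(*)$, centres and mirror points are at distance at least
$\delta/2n$ from $p$.

\emph{Level $n-1$.} Centres and mirror points are at squared distance at least
\[
d_{n-1}^2\ge d_n^2+2\delta^2/n^2\ge|p'-p|^2+\delta^2/n^2 .
\]

At these three levels, the supports extend only by $o(n^{-2})$ beyond the centres and
mirror points, and $\ell_n^{1/4}=o(n^{-2})$ as well. The cells of level at most $n-2$
vanish on $\{x\ge x_n-7\delta/4\}$, whereas the balls in (D1) and (D2) have radius
less than $3\delta/2$. The claim follows for $n_0$ large.

Since $h_{n_{k+1}-1}\ne0$, the last link of the strand has threshold $1/2$ if
$\alpha=0$ and threshold $0$ if $\alpha=1$.

\step{4}{Almost every vertex is decided}

Suppose that the game has a Markovian NEP. By Proposition \ref{p:link}, there is a
feedback whose lift at $\theta$ solves \eqref{S} for a.e.\ $\theta$. The set of such
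$\theta$ is invariant under translation by $L$. Hence the lift at $\xi$ solves
\eqref{S} for all $\xi\in L^\perp$ outside a $\Lambda^*$-invariant null set, which we
remove.

For $\xi\in K_k$, let $S_k(\xi)$ be the state of the cell centred at $(x_{n_k},0)$ in
the lift at $\xi$. This is a Borel function of $\xi$. Put $\varsigma_k=\sgn S_k$ where
$|S_k|\ge3/4$, and $\varsigma_k=0$ elsewhere on $K_k$.

Let $\xi\in K_k^\alpha$. The points $\xi+\alpha\Sigma a_k$ and $f_k(\xi)$ coincide in
$\T^N$. Since the controls are given by a feedback, the last cell of the strand of
$\xi$ has state $S_{k+1}(f_k(\xi))$. Applying (R1) along the strand, we get
\begin{equation}\label{rule}
\varsigma_k(\xi)=\beta_k^{\,\alpha}\,\varsigma_{k+1}(f_k(\xi))
\qquad\text{whenever }\varsigma_{k+1}(f_k(\xi))\ne0 .
\end{equation}
A point of $K_{k+1}$ has at most one preimage in $K_k^0$ and at most one in $K_k^1$.
If it has both, then (R2) and (R1) show that $\varsigma_k\ne0$ at one of them at least.

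Thus $f_k$ maps $\{\varsigma_k=0\}$ injectively into $\{\varsigma_{k+1}=0\}$. As $f_k$
is a piecewise translation, we obtain $|\{\varsigma_k=0\}|\le|F_{k'}|$ for all
$k'\ge k$. By \eqref{small}, $\varsigma_k=\pm1$ a.e.\ on $K_k$. Now \eqref{rule} gives
\begin{equation}\label{parity}
\varsigma_0(\xi)=\varsigma_k(f^k(\xi))\prod_{k'<k}\beta_{k'}^{\,\alpha_{k'}(\xi)}
\qquad\text{for all $k$ and a.e.\ }\xi\in K .
\end{equation}

\step{5}{Choice of the signs}

For $\varphi\in C(K)$ put
\[
I_k(\beta,\varphi)=\int_{K_k}\Big|\sum_{\xi\in K:\ f^k(\xi)=\xi'}\varphi(\xi)
\prod_{k'<k}\beta_{k'}^{\,\alpha_{k'}(\xi)}\Big|\,d\xi' .
\]
This quantity does not refer to any equilibrium. Let the $\beta_k$ be independent
fair signs. By \eqref{digits}, distinct points of a fibre of $f^k$ have distinct
words $(\alpha_{k'})_{k'<k}$, so the corresponding products of signs are orthonormal.
Let $\#(\xi')$ be the number of points of $K$ in the fibre over $\xi'$. Then
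$\int_{K_k}\#(\xi')\,d\xi'=|K|$, and the mean of $I_k(\beta,\varphi)$ is at most
\[
\|\varphi\|_\infty\int_{K_k}\sqrt{\#(\xi')}\,d\xi'
\le\|\varphi\|_\infty\sqrt{|K|\,|F_k|}\ \longrightarrow\ 0 .
\]
By Fatou's lemma, almost every $\beta$ satisfies $\liminf_kI_k(\beta,\varphi)=0$ for
all $\varphi$ in a countable dense subset of $C(K)$. Fix such a $\beta$.

If the corresponding game had a Markovian NEP, then \eqref{parity} would give
$|\int_K\varsigma_0\varphi|\le I_k(\beta,\varphi)$ for all $k$ and $\varphi$. Hence
$\varsigma_0=0$ a.e.\ on $K$. This contradicts Step 4, since $|K|>0$.\qed

\subsubsection{Proof of Theorem \ref{th:1d}}

\step{1}{The payoffs}

Here $D=1$, and all links have threshold $1/2$. Let $\mathfrak m$ be a partial
computable function from $\{1,2,\dots\}$ to $\{\pm1\}$ with no total computable
extension. For instance, let $\mathfrak m(k)$ be the opposite of the output of the
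$k$-th machine on input $k$, whenever this output is $\pm1$.

Take $d_n=2^{-n}$ and $n_0$ large. For $k\ge0$, chain $k$ consists of cells of weight
$1$ and levels $n\ge n_0+k$, centred at $p_{k,n}=2^{-k}-2^{1-n}$. Chain $0$ is
infinite, and its cells are regular with sign $-1$. For $k\ge1$ the cells are regular
with sign $+1$, with one exception. If the computation of $\mathfrak m(k)$ stops after
$q\ge1$ steps, then the chain ends at level $n_0+k+q$ with a seed of state
$\mathfrak m(k)$.

The balls in (D1) and (D2) have radius less than $3d_n/2$. These balls and the
supports of the cells of chain $k$ lie in $[2^{-k}(1-7\cdot2^{-n_0}),2^{-k}]$, and
these intervals are disjoint. Within a chain, a cell of level $n'<n$ is supported at
distance at least $d_{n'}-\ell_{n'}>3d_n/2$ from $p_{k,n}$. So each cell of a chain
drives the preceding one.

Level $n$ has finitely many cells, which are determined by a finite computation, and
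its $C^q$ norm is at most $C_qA_n\ell_n^{-2-q}$. The constants $c_\phi$ and $\|W\|_1$
are computable, being integrals of explicit functions with explicit tail bounds. Hence
$g_1$ and $g_2$ are smooth, supported in $[0,1]$, and computable together with their
derivatives.

By \eqref{W}, the set $Q$ contains a segment $\{\bar s\}\times[\bar x_1,\bar x_2]$
with $\bar s$ and $0<\bar x_1<\bar x_2$ rational. Consider the first cell of chain
$k$. Let $\ell$ be its scale, $p$ its centre and $\pi_j$ the opponent of its owner.
For a pair of functions $\eta=(\eta^1,\eta^2)$ put
\[
\Delta_k(\eta)=\eta^j(1-\ell^2\bar s,\,p+\ell\bar x_2)
-\eta^j(1-\ell^2\bar s,\,p+\ell\bar x_1),\qquad
\varepsilon_k=\ell(\bar x_2-\bar x_1)e^{-\ell^{-3}} .
\]
Suppose that $\eta^j(1-s,\cdot)=\eta_b[g_j](s,\cdot)$, and that the second cell of
chain $k$ is decided for the drift $b$, with state $S'$. Integrating Lemma
\ref{l:gate}(b) over the segment, we get
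\begin{equation}\label{read}
\sgn(S')\,\Delta_k(\eta)\ge\varepsilon_k .
\end{equation}

\step{2}{Divergence of the scheme}

Let $n>n_0$ be large and take $\nu=\lceil\exp(\ell_{n-1}^{-3})\rceil$. Along the
solution of the scheme, the $i$-th generator in \eqref{scheme} equals
$b^i(1-t,X_t)Z^i_t$ for some drift $b^i$. By the proof of Proposition
\ref{p:link}(ii), $\eta^{i,\nu}$ and $Z^i$ are given by $\eta_{b^i}[g_i]$ and
$w^i=w_{b^i}[g_i]$. We compute the state of each cell with the drift of its owner.
Parts (a) and (b) of Lemma \ref{l:gate} hold for arbitrary drifts, so they apply to
$w^1$ and $w^2$. By (a), on the window of a cell of $\pi_i$ the drift $b^i$ is a.e.\
the sum of the exact control of $\pi_i$ and the smoothed control of the opponent.

Consider chain $0$. On the window of level $n$ we have
$\nu|w^j|\le\nu\exp(-\ell_{n-1}^{-21})=o(1)$. So the smoothed control there is a
constant, $0$ or $1$, up to $o(1)$. By \eqref{W} a constant does not contribute to
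$\iint b^*W$. The computation in Lemma \ref{l:gate}(c) shows that the state at level
$n$ is within $1/5+o(1)$ of $j\iota=-j$. This cell is therefore decided, with a
negative state.

Let $n'<n$ and suppose that the cell of level $n'+1$ is decided. Then
$|w^j|\ge\exp(-\ell_{n'}^{-3})\ge1/\nu$ on the window of level $n'$, so the smoothed
control is exact there, and (R1) holds for this link. By downward induction, the cell
of level $n_0+1$ is decided, with a state of sign $(-1)^{n-n_0}$. By \eqref{read},
\[
(-1)^{n-n_0}\Delta_0(\eta^{1,\nu},\eta^{2,\nu})\ge\varepsilon_0 .
\]
As $n$ is arbitrarily large, the scheme diverges at one of the two points which
define $\Delta_0$. This proves (i).

\step{3}{Noncomputability}

Let $\eta$ be the pair of value functions of a Markovian NEP. By Proposition
\ref{p:link}, $\eta^i(1-s,\cdot)=\eta_{u+v}[g_i](s,\cdot)$ for a solution $(u,v)$ of
\eqref{S}. If $\mathfrak m(k)$ is defined, then (R1) carries the sign of the seed down
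chain $k$, and \eqref{read} gives $\mathfrak m(k)\Delta_k(\eta)\ge\varepsilon_k$.

Suppose that $\eta$ is computable. Given $k$, compute a rational number within
$\varepsilon_k/2$ of $\Delta_k(\eta)$. Return $+1$ if it is positive and $-1$
otherwise. This defines a total computable extension of $\mathfrak m$, which is
impossible. This proves (ii).\qed

\section{Generalizations}\label{s:gen}

\noindent\textbf{(i)} The random initial condition can be removed. In
\cite[Section 3]{HM} the reference dynamics is $d\mathbf X=\sigma\,d\mathbf B$ with a
deterministic starting point, and Assumption (A1) requires $\sigma$ to be Lipschitz,
bounded and invertible with bounded inverse. In the next example only invertibility
fails. The controlled direction $\mathbf e=(1,0,0,0,0)^\top$ stays in the range of
$\sigma$, so the change of measure which defines the game is unaffected.

\begin{corollary}\label{cor}
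There are $\sigma\in C_b^\infty(\R^5;\R^{5\times5})$ with $\sigma\mathbf e=\mathbf e$,
a starting point in $\R^5$, and payoffs $g_1,g_2\in C_b^\infty(\R^5)$ such that the
game with dynamics
\[
d\mathbf X_t=(u_t+v_t)\mathbf e\,dt+\sigma(\mathbf X_t)\,d\mathbf B^{u,v}_t
\]
has no NEP whose conditional payoffs are Borel functions of $(t,\mathbf X_t)$.
\end{corollary}

\begin{proof}
Take $\Sigma=(1,\sqrt2)^\top$ and the payoffs of Theorem \ref{th:no} for the horizon
$T/2$. Let $B''$ be a further Brownian motion. Let $\varepsilon$ be a smooth function
which is positive on $[0,T/2)$ and vanishes on $[T/2,\infty)$. Put
\[
\Theta^1_t=B'_t,\qquad\Theta^2_t=\sqrt2\,B'_t+\int_0^t\varepsilon(r)\,dB''_r .
\]
Modulo $\Z^2$, the law of $\Theta_{T/2}$ is equivalent to the uniform law. The proof
of Proposition \ref{p:link} therefore applies on $[T/2,T]$, with $\Theta_{T/2}$ and
$B'-B'_{T/2}$ in place of $\Theta_0$ and $B'$. Additional Brownian motions only add
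martingale terms to \eqref{bsde}. A Markovian NEP would thus give a feedback almost
all of whose lifts solve \eqref{S} for $s\le T/2$. Steps 4 and 5 of the proof of
Theorem \ref{th:no} exclude this.

Now let
$\Xi^k_t=\exp(2\pi\mathrm i\,\Theta^k_t+2\pi^2\langle\Theta^k\rangle_t)\in\mathbf C$
for $k=1,2$. Then $d\Xi^k=2\pi\mathrm i\,\Xi^kd\Theta^k$. At each time, $\Xi_t$ and
$\Theta_t$ modulo $\Z^2$ determine each other. Since $|\Xi^1_t|=e^{2\pi^2t}$, the
coefficient $\varepsilon(t)$ is a smooth function of $\Xi^1_t$. So
$\mathbf X=(X,\Xi^1,\Xi^2)$ solves an autonomous equation without drift in $\R^5$. We
make its diffusion matrix square by adding two zero columns. Finally, $\Xi$ stays in
a compact subset of $(\mathbf C\setminus\{0\})^2$, outside which we cut off the
coefficients of $\Xi$ and the payoffs.
\end{proof}

\noindent\textbf{(ii)} The obstruction disappears when the interests of the players
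are identical or opposite. If $g_2=\pm g_1$, then $Y^2=\pm Y^1$, and by Proposition
\ref{p:link}(i) the problem reduces to the scalar BSDE with the Lipschitz generator
$Z^+\pm|Z|$. By \cite{EPQ}, a Markovian NEP then exists for every $\Sigma$.

\medskip
\noindent\textbf{(iii)} Our cells have compact support, so the payoffs are not real
analytic. We do not know whether Theorem \ref{th:no}, or either conclusion of Theorem
\ref{th:1d}, can hold with analytic payoffs. Theorem \ref{th:1d}(ii) concerns the
value functions of Markovian equilibria. It makes no claim about path-dependent
equilibria, or about the payoffs at a single starting point.

\end{document}
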